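\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumptioninner}{Assumption}
\newenvironment{assumption}[1]
  {\renewcommand\theassumptioninner{#1}\assumptioninner}{\endassumptioninner}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Supp}{\mathrm{Supp}}

\title{A short identification proof for dynamic discrete choice models with
continuous permanent unobserved heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bunting (2022) shows that an infinite-horizon dynamic logit model with a
continuously distributed vector of random coefficients is point identified from
four periods of data. His proof combines an $L^2$ approximation theorem with the
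eigendecomposition of an integral operator. I give a proof that uses neither.
After analytic continuation in the covariates, the choice probabilities of a
single period reveal the homogeneous coefficients as one limit and the
distribution of types as another. The argument needs only two observed choices,
fewer support conditions, and no density for the types. Analyticity of the state
transition is understood as in the original proof, where power series are
integrated term by term. An example shows that the theorem is false without this
understanding.

\begin{description}
\item[Keywords:] Dynamic discrete choice, random coefficients, nonparametric
identification, analytic continuation.
\item[JEL Classification Codes:] C14, C25, C61
\end{description}
\end{abstract}

\section{Introduction}

When agents in a dynamic discrete choice (DDC) model differ in permanent ways
that the econometrician cannot see, observed choice probabilities are averages
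over agent types. Identification requires undoing this average. The task is
harder when the types are continuous and multivariate, as when each worker has a
separate ability in each occupation.

There are two obstacles. First, different distributions of types might produce
the same average behavior. Second, the behavior of each type is itself unknown,
because it depends on homogeneous payoff coefficients $\gamma$. Bunting (2022)
addresses both in a stationary logit model with random coefficients. His
Theorem~1 (injectivity) removes the first obstacle, by showing that the
type-specific choice probabilities span a dense subspace of $L^2$. His Theorem~2
(identification) removes the second. Its proof factors the distribution of four
periods of data into integral operators, inverts them to obtain an
eigendecomposition, and then resolves the scale, multiplicity and ordering
ambiguities of that decomposition.

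The contribution of this paper is an elementary proof of both theorems. The new
observation is that $\gamma$ can be found \emph{before} the types are separated.
Set to zero the covariate that carries the random coefficients. The log odds of
every type are then the same linear function of the other covariates, up to a
bounded continuation value. This property survives averaging over types, so
$\gamma$ is the asymptotic slope of the aggregate log odds. Once $\gamma$ is
known, a second limit of the same aggregate probabilities is the distribution
function of the types. Both limits are taken outside the support of the data,
which is legitimate because the aggregate probabilities are real analytic.

No operator theory or approximation theory is needed. The tools are Cauchy's
estimates, the identity theorem, dominated convergence and Bayes' rule. The
conclusions are also stronger: two choices and three states replace four full
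periods, only one of the original support conditions remains, and the types may
have any distribution with bounded support.

One hypothesis needs care. The original proof integrates the power series of the
transition density term by term, and I read the analyticity assumption as
permitting this. Example~\ref{ex} shows that both theorems fail if the density is
only required to be analytic at each next-period state separately.

Section~\ref{sec:model} states the model and the two theorems, and
Section~\ref{sec:ext} discusses extensions. Appendix~\ref{app} contains the
proofs.

\paragraph{Related literature.}
The closest work is Bunting (2022), and I know of no other proof of his theorems.
I take from him the model, the analytic continuation of the choice probabilities,
and the observation that the probability of the outside option tends to the
indicator of an orthant. He builds these steps on Stinchcombe and White (1998)
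and Hornik, Stinchcombe and White (1989). Passing such a limit directly through
the integral, as I do, is the device of Cybenko (1989). My proof of injectivity
is therefore a shortened form of Bunting's, while my proof of identification
takes a different route.

The eigendecomposition approach that I avoid comes from Hu and Schennach (2008),
Kasahara and Shimotsu (2009) and Hu and Shum (2012). It applies to far more
general payoffs, under high-level conditions. Analyticity serves as a substitute
for large support in Fox, Kim, Ryan and Bajari (2012), who study the static
random coefficients logit model; see also Kim (2014) for dynamic models. Learning
a parameter from extreme covariate values is the familiar idea of identification
at infinity (e.g., Chamberlain 1986, 2010). A separate literature identifies
homogeneous parameters of dynamic logit models while treating the types as a
nuisance (Aguirregabiria, Gu and Luo 2021; Dano, Honor\'e and Weidner 2026).

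\medskip\noindent\textbf{Notation:} Inequalities between vectors hold coordinate
by coordinate, and $\mathbf 1$ is a vector of ones. For a multi-index $m$,
$x^m=\prod_i x_{[i]}^{m_i}$ and $|m|=\sum_i m_i$, where $x_{[i]}$ is the $i$th
coordinate of $x$.

\section{Model and identification}\label{sec:model}

\subsection{Model setup}

An infinitely lived agent of permanent type $\beta$ observes a state $X_t$ and
shocks $\epsilon_t=(\epsilon_{t,a})_{a\in A}$. She then chooses
$A_t\in A=\{0,1,\dots,J\}$, $J\ge1$, to maximize expected discounted payoffs. The
econometrician sees states and choices only. The distribution $F_{\beta|X_1}$ of
the type may depend arbitrarily on the initial state.

\begin{assumption}{I1}
(i) Action $a$ pays $u(X_t,\beta,a)+\epsilon_{t,a}$, and $u(\cdot,\cdot,0)=0$.
(ii) The discount factor $\rho\in[0,1)$ is known.
(iii) The shocks are i.i.d.\ extreme value type I, and $\epsilon_t$ is
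independent of $(\beta,X_t)$ and the past. Given $(X_t,A_t,\beta)$, the state
$X_{t+1}$ is independent of $\epsilon_t$ and the past.
(iv) $X_t$ and $\beta$ take values in compact sets $K$ and $B$.
\end{assumption}

\begin{assumption}{I2}
(i) $\beta\in\R^J$ and $X_t\in\R^k$ with $k=J+1$. Write
$x=(z,w)\in\R\times\R^J$.
(ii) $u(x,b,a)=zb_a+w^\top\gamma_a$ for $a\ge1$.
(iii) The distribution $F(\cdot\mid x,a)$ of $X_{t+1}$ given
$(X_t,A_t,\beta)=(x,a,b)$ depends on neither $b$ nor $t$.
(iv) The $J\times J$ matrix $\Gamma=(\gamma_1\cdots\gamma_J)$ is invertible.
(v) $F(\cdot\mid x,a)$ has a density $f(\cdot\mid x,a)$ with respect to
$\lambda$, the sum of Lebesgue measure on $K$ and counting measure on a fixed set
of mass points. The density is real analytic in $x$, with a bounded analytic
continuation to $\R^k$.
\end{assumption}

These are Bunting's Assumptions I1 and I2, without his requirement that $\beta$
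have a bounded density. The sets $K$ and $B$ need not be known. Writing
$\|\cdot\|_1$ for the norm of $L^1(\lambda)$, I take I2(v) to mean that
$\sup_{x\in\R^k,a}\|f(\cdot\mid x,a)\|_1<\infty$ and that, near each
$x_0\in\R^k$,
\begin{equation}\label{eq:series}
f(\cdot\mid x,a)=\sum_m f_{a,m}\,(x-x_0)^m,\qquad
\sum_m\|f_{a,m}\|_1\,r^{|m|}<\infty\ \text{ for some }r>0 .
\end{equation}

\begin{remark}[\textbf{Meaning of I2(v)}]
These are the properties on which the original proof relies. The $L^1$ bound is
used in Bunting's Lemma 2.1. His Lemma A.1 has finitely many mass points, for
which \eqref{eq:series} is automatic. It expands the continuous part of the
density in a power series on $\R^k$ and integrates the series term by term
against the value function, using only that this function is bounded.

Condition \eqref{eq:series} asks no more than that this step be valid. Indeed,
suppose that $\sum_m s^{|m|}\int\varphi f_{a,m}\,d\lambda$ converges for every
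bounded measurable $\varphi$. The uniform boundedness principle gives
$\sup_m s^{|m|}\|f_{a,m}\|_1<\infty$, and hence \eqref{eq:series} for all $r<s$.
A series that satisfies \eqref{eq:series} for all $r$ can be re-expanded about
any point.
\end{remark}

\begin{example}[Pointwise analyticity is not enough]\label{ex}
There is a binary choice model in which $x\mapsto f(x'\mid x,a)$ is entire for
each $(x',a)$, with values in $[1/2,3/2]$ on $\R^k$, and all of Bunting's other
assumptions hold. Yet injectivity fails, and $F_{\beta|X_1}$ is not identified
from any finite number of periods. The construction is in
Appendix~\ref{pf:ex}, and is not used in the other proofs.
\end{example}

Set $b_0=0$ and $\gamma_0=0$, and center the shocks, which does not affect
choices. As in Rust (1987), the integrated value function $v$ is the unique
bounded measurable solution on $K\times B$ of $v=\log\sum_{a\in A}e^{V_a}$, where
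\begin{equation}\label{eq:V}
V_a(x,b)=zb_a+w^\top\gamma_a+c_a(x,b),\qquad
c_a(x,b)=\rho\int_K v(x',b)f(x'\mid x,a)\,d\lambda(x').
\end{equation}
(The Bellman operator is a contraction in the supremum norm.) The conditional
choice probability (CCP) of type $b$ is
\[
P(a,x,b)=\frac{e^{V_a(x,b)}}{\sum_{j\in A}e^{V_j(x,b)}} .
\]
Since \eqref{eq:V} evaluates $v$ only on $K\times B$, the continuation of $f$
defines $V_a$ and $P$ for every $x\in\R^k$. Moreover $|c_a-c_0|$ is at most
$M=2\|v\|_\infty\sup_{x,a}\|f(\cdot\mid x,a)\|_1$. Hence, on all of
$A\times\R^k\times B$,
\begin{equation}\label{eq:odds}
e^{zb_a+w^\top\gamma_a-M}\,P(0,x,b)\ \le\ P(a,x,b)\ \le\
e^{zb_a+w^\top\gamma_a+M}\,P(0,x,b).
\end{equation}

\subsection{Injectivity}

For a finite signed measure $\mu$ on $B$, define the aggregate CCP
\[
G_\mu(a,x)=\int P(a,x,b)\,d\mu(b),\qquad (a,x)\in A\times\R^k .
\]

\begin{theorem}[Injectivity]\label{thm:inj}
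Assume I1 and I2, and let $\mu$ be a finite signed measure on $B$. If
$G_\mu(0,x)=0$ for almost every $x$ in a non-empty open set, then $\mu=0$.
\end{theorem}

This contains Bunting's Theorem 1, in which $\mu$ is absolutely continuous.

\paragraph{Overview of proof of Theorem \ref{thm:inj}.}
For $l\in\R^J$, inequality \eqref{eq:odds} yields the inversion formula
\begin{equation}\label{eq:cdf}
\mu\{b:b\le l\}=\lim_{n\to\infty}G_\mu\big(0,\xi_n(l)\big),\qquad
\xi_n(l)=\big(n^2,\ -(\Gamma^\top)^{-1}(n^2l+n\mathbf 1)\big).
\end{equation}
The next lemma connects these distant points to the given open set.

\begin{lemma}[Analyticity]\label{lem}
Under I1 and I2, $G_\mu(a,\cdot)$ is real analytic on $\R^k$ for every $a\in A$
and every finite signed measure $\mu$ on $B$.
\end{lemma}

\subsection{Identification}

The data must supply an open set from which to continue.

\begin{assumption}{I3}
For each $x_1\in\Supp(X_1)$ there is $a_1\in A$ such that
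$\Supp(X_2\mid X_1=x_1,A_1=a_1)$ has non-empty interior.
\end{assumption}

This is the first clause of Bunting's Assumption I3. His conditions on the
supports of $X_3$ and $X_4$ are not needed.

\begin{theorem}[Identification]\label{thm:id}
Under I1--I3, the distribution of $(X_1,A_1,X_2,A_2,X_3)$ point identifies the
transition $F$, the coefficients $\gamma=(\gamma_1,\dots,\gamma_J)$ and the type
distribution $F_{\beta|X_1}$.
\end{theorem}

In particular, if $(X_t,A_t)_{t=1}^T$ is observed for some $T\ge4$ and $\beta$
has a conditional density, then $(\gamma,f_{\beta|X_1})$ is point identified.
This is Bunting's Theorem~2. As usual, distributions conditional on $X_1$ are
determined up to a null set of values of $X_1$.

To outline the proof, let $\nu$ be the distribution of $\beta$ given
$(X_1,A_1)=(x_1,a_1)$. Second-period choices reveal $G_\nu$. Integrating
\eqref{eq:odds} at $z=0$ gives the slope formula
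\begin{equation}\label{eq:slope}
w^\top\gamma_a=\lim_{n\to\infty}\frac1n
\log\frac{G_\nu\big(a,(0,nw)\big)}{G_\nu\big(0,(0,nw)\big)},\qquad w\in\R^J,
\end{equation}
which replaces the eigendecomposition. Then \eqref{eq:cdf} gives $\nu$, and
Bayes' rule removes the conditioning on $A_1$.

\section{Extensions}\label{sec:ext}

\subsection{Two periods and an unknown discount factor}

The third state and the value of $\rho$ are used only to remove the conditioning
on $A_1$. They can be dropped when every first choice leads to enough variation.

\begin{corollary}\label{cor}
Assume I1 and I2, except that $\rho$ may be unknown, and suppose that the support
condition in I3 holds for every $a_1\in A$. Then the distribution of
$(X_1,A_1,X_2,A_2)$ point identifies $(\gamma,F_{\beta|X_1})$.
\end{corollary}

\subsection{Random intercepts}

Bunting's Section 3 treats other models, and I do not reprove its results. The
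principal one concerns the last period of a finite-horizon problem, where action
$a$ pays $\alpha_a+z^\top b_a+w^\top\gamma_a$ with $(\alpha_a,b_a)$ random and
bounded. Formula \eqref{eq:slope} carries over, with $\alpha_a$ in the role of
$c_a$.

Injectivity does not carry over in general. Take $J=2$ and $z$ scalar. For fixed
$x$, each CCP has the form $g(\alpha_1+zb_1,\alpha_2+zb_2)$, and so is
annihilated by the operator
$L=\partial_{\alpha_1}\partial_{b_2}-\partial_{\alpha_2}\partial_{b_1}$ of John
(1938). Let $\psi$ be smooth and compactly supported in the interior of the type
space, with $L\psi\ne0$. Integration by parts shows that every CCP integrates to
zero against $L\psi$. Bunting's Theorem~3 thus needs a further restriction in
this case. See Masten (2018) for a related failure in linear systems with common
regressors.

\section{Conclusion}

In the stationary dynamic logit model with random coefficients, forward-looking
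behavior changes the log odds by a bounded analytic term. Analyticity extends the
observed choice probabilities to all covariate values, and boundedness makes the
term negligible at extreme ones. Identification then reduces to the two limits
\eqref{eq:cdf} and \eqref{eq:slope}. Because analytic continuation is unstable,
these formulas are not proposed as estimators. For estimation see Bunting (2022,
Section 4), and for the irregularity of such problems see Escanciano (2020).

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aguirregabiria, V., J. Gu and Y. Luo (2021). Sufficient statistics for
unobserved heterogeneity in structural dynamic logit models. \emph{Journal of
Econometrics} 223, 280--311.
\item Bunting, J. (2022). Continuous permanent unobserved heterogeneity in
dynamic discrete choice models. arXiv:2202.03960. Numbering follows the revised
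version, whose main statements take $k=J+1$.
\item Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models
with censoring. \emph{Journal of Econometrics} 32, 189--218.
\item Chamberlain, G. (2010). Binary response models for panel data:
identification and information. \emph{Econometrica} 78, 159--168.
\item Cybenko, G. (1989). Approximation by superpositions of a sigmoidal
function. \emph{Mathematics of Control, Signals and Systems} 2, 303--314.
\item Dano, K., B. E. Honor\'e and M. Weidner (2026). Dynamic panel multinomial
logit models. arXiv:2610.17104.
\item Escanciano, J. C. (2020). Irregular identification of structural models
with nonparametric unobserved heterogeneity. arXiv:2005.08611.
\item Fox, J. T., K. Kim, S. P. Ryan and P. Bajari (2012). The random
coefficients logit model is identified. \emph{Journal of Econometrics} 166,
204--212.
\item Hornik, K., M. Stinchcombe and H. White (1989). Multilayer feedforward
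networks are universal approximators. \emph{Neural Networks} 2, 359--366.
\item Hu, Y. and S. M. Schennach (2008). Instrumental variable treatment of
nonclassical measurement error models. \emph{Econometrica} 76, 195--216.
\item Hu, Y. and M. Shum (2012). Nonparametric identification of dynamic models
with unobserved state variables. \emph{Journal of Econometrics} 171, 32--44.
\item John, F. (1938). The ultrahyperbolic differential equation with four
independent variables. \emph{Duke Mathematical Journal} 4, 300--322.
\item Kasahara, H. and K. Shimotsu (2009). Nonparametric identification of finite
mixture models of dynamic discrete choices. \emph{Econometrica} 77, 135--175.
\item Kim, K. (2014). Identification of the distribution of random coefficients
in static and dynamic discrete choice models. \emph{Korean Economic Review} 30.
\item Masten, M. A. (2018). Random coefficients on endogenous variables in
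simultaneous equations models. \emph{Review of Economic Studies} 85, 1193--1250.
\item Rust, J. (1987). Optimal replacement of GMC bus engines: an empirical model
of Harold Zurcher. \emph{Econometrica} 55, 999--1033.
\item Stinchcombe, M. and H. White (1998). Consistent specification testing with
nuisance parameters present only under the alternative. \emph{Econometric Theory}
14, 295--325.
\end{list}}

\appendix
\section{Proofs}\label{app}

I use the identity theorem in the following form: two real analytic functions on
$\R^k$ that agree on a dense subset of a non-empty open set agree everywhere.

\subsection{Proof of results in Section \ref{sec:model}}

\subsubsection{Proof of Theorem \ref{thm:inj}}

\begin{proof}
At $x=\xi_n(l)$ and for $a\ge1$, we have $zb_a+w^\top\gamma_a=n^2(b_a-l_a)-n$.
By \eqref{eq:odds}, the odds $P(a,\xi_n(l),b)/P(0,\xi_n(l),b)$ therefore tend to
$0$ if $b_a\le l_a$ and to $\infty$ otherwise. The CCPs sum to one, so
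$P(0,\xi_n(l),b)\to1\{b\le l\}$ for every $b\in B$. Dominated convergence gives
\eqref{eq:cdf} for every finite signed measure $\mu$.

Now suppose that $G_\mu(0,\cdot)$ vanishes almost everywhere on a non-empty open
set. By Lemma~\ref{lem} it vanishes on $\R^k$. By \eqref{eq:cdf}, the positive
and negative parts of $\mu$ have the same distribution function, so $\mu=0$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:id}}

\begin{proof}
Fix $x_1$ and take $a_1$ as in I3. Write $\Pr_1$ for probability conditional on
$(X_1,A_1)=(x_1,a_1)$, and let $\nu$ be the distribution of $\beta$ under
$\Pr_1$.

\emph{Step 1: $G_\nu$ and $F$.} By I2(iii), $X_2$ is independent of $\beta$ under
$\Pr_1$. Hence, for each $a\in A$ and each Borel set $E$,
\begin{align*}
{\Pr}_1(A_2=a\mid X_2=x)&=G_\nu(a,x)>0,\\
{\Pr}_1(X_3\in E\mid X_2=x,A_2=a)&=F(E\mid x,a).
\end{align*}
The data determine the left sides for $F(\cdot\mid x_1,a_1)$-almost every $x$,
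and so on a dense subset of the open set given by I3. The right sides are real
analytic on $\R^k$, by Lemma~\ref{lem} and \eqref{eq:series}. Thus all
observationally equivalent models have the same $G_\nu$ and the same $F$ at every
$x\in\R^k$.

\emph{Step 2: $\gamma$.} At $z=0$ the exponential factors in \eqref{eq:odds} do
not depend on $b$. Integrating \eqref{eq:odds} against $\nu$ and taking
logarithms gives
\[
\left|\log\frac{G_\nu\big(a,(0,w)\big)}{G_\nu\big(0,(0,w)\big)}
-w^\top\gamma_a\right|\le M\qquad\text{for all }w\in\R^J .
\]
Replace $w$ by $nw$, divide by $n$ and let $n\to\infty$. This proves
\eqref{eq:slope}, so $\gamma$ is identified.

\emph{Step 3: $\nu$.} The points $\xi_n(l)$ are now known, so \eqref{eq:cdf}
identifies $\nu$.

\emph{Step 4: $F_{\beta|X_1}$.} The triple $(\rho,\gamma,F)$ specifies the
decision problem of each type $b$, and hence determines $P(a_1,x_1,b)>0$. By
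Bayes' rule,
\[
dF_{\beta|X_1}(b\mid x_1)=\frac{\Pr(A_1=a_1\mid X_1=x_1)}{P(a_1,x_1,b)}\,d\nu(b),
\]
and every term on the right is identified.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem}}

\begin{proof}
Fix $x_0\in\R^k$. Substituting \eqref{eq:series} into \eqref{eq:V} expresses
$c_a(x,b)$ as a power series in $x-x_0$ whose $m$th coefficient is at most
$\|v\|_\infty\|f_{a,m}\|_1$ in absolute value, whatever $b$ is. Since $B$ is
bounded, there is a polydisc $D\subset\mathbb C^k$ with center $x_0$ and radius
$s>0$ such that, for all $a$ and $b$, the function $V_a(\cdot,b)$ is holomorphic
on $D$ and stays within $1$ of the real number $V_a(x_0,b)$.

On $D$ we thus have $|\mathrm{Im}\,V_a|\le1$. As $\cos1>1/2$,
\[
\Big|\sum_j e^{V_j}\Big|\ \ge\ \sum_j\mathrm{Re}\,e^{V_j}\ \ge\
\frac12\sum_j\big|e^{V_j}\big| .
\]
So $P(a,\cdot,b)$ is holomorphic on $D$ and bounded by $2$. By Cauchy's
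estimates, its $m$th Taylor coefficient at $x_0$ is at most $2s^{-|m|}$ in
absolute value, uniformly in $b$. The Taylor series can therefore be integrated
against $\mu$ term by term, which gives a power series for $G_\mu(a,\cdot)$ that
converges on $D$.
\end{proof}

\subsubsection{Construction for Example \ref{ex}}\label{pf:ex}

Let $J=1$, $\rho=1/2$, $\gamma_1=1$ and $B=[0,1]$, and write $\theta=(b,1)$. Let
$K$ be the union of the four squares $Q_{s,i}=4se_i+[-\frac14,\frac14]^2$, for
$s=\pm1$ and $i=1,2$, where $e_1,e_2$ are the unit vectors. Then $K$ has area
one. For $x\in K$, let $\bar x$ be the center of the square containing $x$.

For $j\ge0$ put $p_j=8/(\pi(2j+1))^2$ and $g_j(t)=(-1)^j\sin(2\pi(2j+1)t)$. Then
$\sum_jp_j=1$. The Fourier series of the triangle wave gives
$\sum_jp_jg_j(t)=4t$ for $|t|\le\frac14$. By periodicity,
\begin{equation}\label{eq:tri}
\sum_j\frac{p_j}{4}\,g_j(x_{[i]})=x_{[i]}-\bar x_{[i]}\qquad\text{for }x\in K .
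\end{equation}
Partition each square into strips $j=0,1,\dots$ of area $p_j/4$. For $x'$ in
strip $j$ of $Q_{s,i}$, set
\[
f(x'\mid x,0)=1,\qquad f(x'\mid x,1)=1-\frac s2\,g_j(x_{[i]}).
\]
These are probability densities on $K$, since the terms for $s=\pm1$ cancel. They
are entire in $x$ and lie in $[1/2,3/2]$ for real $x$. Let $X_1$ be uniform on
$K$ and independent of $\beta$. Every conditional support equals $K$, so all of
Bunting's support conditions hold.

I claim that
\[
v(x,b)=C(b)+\log(1+e^{\bar x^\top\theta}),\qquad
C(b)=\int_K\log(1+e^{\bar x^\top\theta})\,dx .
\]
This candidate is constant on each square, and its value on $Q_{1,i}$ minus its
value on $Q_{-1,i}$ is $4\theta_{[i]}$. By \eqref{eq:tri},
\[
F(Q_{s,i}\mid x,1)-F(Q_{s,i}\mid x,0)=-\frac s2\,(x_{[i]}-\bar x_{[i]}).
\]
Substituting into \eqref{eq:V} gives $c_0=C(b)$ and
$c_1-c_0=-(x-\bar x)^\top\theta$ on $K$. Thus $V_0=C(b)$ and
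$V_1=C(b)+\bar x^\top\theta$. The candidate solves the Bellman equation, and the
claim follows from uniqueness.

Consequently $P(1,x,b)=\Lambda(\bar x^\top\theta)$ on $K$, where $\Lambda$ is the
logistic function. On $Q_{1,2}$ this does not depend on $b$. Every $\mu$ of total
mass zero therefore has $G_\mu=0$ there, and injectivity fails.

Finally, given $\beta=b$, the likelihood of $T$ periods of data is a polynomial
of degree at most $T$ in $\Lambda(4b)$. Choose a non-zero polynomial $h$ that is
orthogonal in $L^2[0,1]$ to $1,\Lambda(4b),\dots,\Lambda(4b)^T$, scaled so that
$|h|\le1/2$ on $[0,1]$. The type densities $1$ and $1+h$ generate the same data.
\qed

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
In the proof of Theorem~\ref{thm:id}, the identification of $G_\nu$, $\gamma$ and
$\nu$ uses neither $X_3$ nor the value of $\rho$. It now applies to every $a_1$.
Averaging the resulting distributions $\nu$ with the observed weights
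$\Pr(A_1=a_1\mid X_1=x_1)$ gives $F_{\beta|X_1}(\cdot\mid x_1)$.
\end{proof}

\end{document}
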